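# AN EXPONENTIAL GAP BETWEEN FILTER AND ARMIJO-TYPE LINE SEARCHES ON AN EXTENDED ROSENBROCK PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The dwindling filter line search method of Chen and Sun is known to converge, but its advantage over ordinary line searches rests on experiments, above all on the CUTE problem EXTROSNB. We prove that on this problem the advantage can be exponential in the dimension $n$. The minimizer is $(1,\dots,1)$, and we count the iterations until all components exceed $3/4$. From $(1,0,\dots,0)$ and with Newton directions, the filter method takes $n-1$ iterations, whereas Armijo backtracking takes $\Theta(4^{n/3})$. From an explicit set that contains the origin and has nonempty interior, the filter method with Gauss–Newton directions and the dwindling function $\alpha^{10}$ takes $\Theta(n)$ iterations, and its directions are gradient-related uniformly in $n$. Without the filter, *every* choice of uniformly gradient-related directions takes $\Theta(4^n)$ iterations from the origin. The last result allows negative curvature steps with bounded step-lengths, and it also holds for the nonmonotone rules of Grippo, Lampariello and Lucidi and of Zhang and Hager with fixed parameters.

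*2020 Mathematics Subject Classification.* Primary 65K05, 90C30, 90C60.

*Key words and phrases.* Filter method, nonmonotone line search, Newton's method, Rosenbrock function, lower bound.

## 1. INTRODUCTION

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x):=(1-x_1)^2+\rho\sum_{i=2}^n(x_{i-1}^2-x_i)^2,\qquad \rho=100,\quad n\ge3,\tag{1.1}$$

which is the problem EXTROSNB of the CUTE collection [2]. Its only critical point is $x^*=(1,\dots,1)$. The gradient and the Hessian of $f$ are denoted by $g$ and $H$, the Euclidean norm by $\|\cdot\|$, and the unit vectors by $e_i$. A subscript on a vector selects a component. Iterates are written $x^{(k)}$, with $g^{(k)}:=g(x^{(k)})$, $f_k:=f(x^{(k)})$, and similarly for other quantities.

Filters originate in the work of Fletcher and Leyffer [8] on constrained problems. Multidimensional filters were developed for nonlinear equations in [9] and for minimization in [11]. Chen and Sun [5] adapted them to line searches by letting the envelope shrink with the step-length $\alpha$. Their filter $\mathcal F$ is a list of earlier gradients, and a trial point with gradient $g^+$ is acceptable when

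$$\text{every } \hat g\in\mathcal F \text{ has a component } j \text{ with } |g_j^+|\le|\hat g_j|-\gamma\phi(\alpha)\|\hat g\|.\tag{1.2}$$

Here $\gamma\in(0,1/\sqrt n]$, and $\phi$ is the dwindling function; their implementation uses $\phi(\alpha)=\alpha^{10}$. The resulting algorithm, DFLS, searches along a negative curvature direction or along a gradient-related direction $s$, that is, one with

$$g^\top s\le-c_1\|g\|^2,\qquad \|s\|\le c_2\|g\|\tag{1.3}$$

for positive constants $c_1,c_2$.

The theorems of [5] show that the filter preserves global convergence. The evidence that it helps is numerical, and the example singled out there is (1.1). For $n=1000$, DFLS used 1028 function evaluations, while the monotone method ALS of [10] used 112617. The authors attribute this gain to nonmonotonicity. We ask how large the gain can be, and whether it could be obtained without a filter, either from better directions or from the classical nonmonotone rules of Grippo, Lampariello and Lucidi [13] and of Zhang and Hager [15].

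The existing theory does not answer these questions. The general worst-case bounds for nonmonotone line searches [4, 12] have the same order $O(\varepsilon^{-2})$ as those for monotone ones. The closest lower bound is due to Jarre [14], who showed that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments; see also [3]. The valley of that function oscillates exponentially often. In contrast, the valley of (1.1) from $0$ to $x^*$ is monotone in every coordinate and has length at most $n$. On the positive side, Davis, Drusvyatskiy and Jiang [7] proved that occasional long Polyak steps give nearly linear local convergence under quartic growth. We know of no earlier result that separates a multidimensional filter from these line search rules.

We measure progress by

$$T_m:=\min\{k: x^{(k)}_m>3/4\},\qquad 2\le m\le n.$$

In all the runs studied below, $T_n$ is the first iteration at which every component exceeds $3/4$. The starting points are taken from

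$$\mathcal S:=\{x: 0\le x_1\le1,\ x_2\le 1/4,\ 0\le x_i\le x_{i-1}^2\ \text{ for } i\ge2\}.$$

The following table gives our bounds on $T_n$. "All three rules" means the monotone Armijo rule and the rules of [13] and [15] with fixed parameters.

| Directions | Start | With the filter | Without the filter |
|---|---|---|---|
| Newton | $e_1$ | $n-1$ | $\Theta(4^{n/3})$, monotone rule |
| Gauss–Newton | any point of $\mathcal S$ | $\Theta(n)$ | $\Omega(\kappa^n)$ with $\kappa>1$, all three rules |
| Arbitrary, subject to (1.3) | $0$ | $\Theta(n)$ for the best choice | $\Theta(4^n)$ for every choice, all three rules |

The filter entries in the last two rows assume that $\phi(\alpha)=o(\alpha^3)$ or that $n$ is large. In the last row $c_1$ and $c_2$ are independent of $n$, and the filter entry needs $c_1$ small enough and $c_2$ large enough. That row shows that, within the framework of [5], neither the directions nor classical nonmonotonicity can replace the filter.

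These results are asymptotic, and we have not optimized the constants. They do not cover the particular runs of [5], which use truncated conjugate gradient directions and start outside $\mathcal S$.

Section 2 describes the geometry of (1.1), and Section 3 states the algorithms. The filter method is analyzed in Section 4, and the lower bounds are proved in Section 5. Section 6 concludes the paper.

## 2. THE VALLEY OF THE TEST PROBLEM

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the fixed parameters of an algorithm, but never on $n$, $\gamma$, the starting point or the iteration.

**2.1. Motivation.** Define

$$u_1:=\delta:=1-x_1,\qquad u_i:=x_{i-1}^2-x_i\ \ (2\le i\le n),\qquad z_i:=1-x_i,$$

with the convention $u_{n+1}:=0$. Let $W:=\operatorname{diag}(w_1,\dots,w_n)$, where $w_1=1$ and $w_i=\rho$ for $i\ge2$. Then $f=\|u\|_W^2:=u^\top Wu$. Define the lower bidiagonal matrix $J$ and the map $Q$ by

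$$(Jp)_1=p_1,\qquad (Jp)_i=p_i-2x_{i-1}p_{i-1},\qquad Q(p)=(0,p_1^2,\dots,p_{n-1}^2).$$

With $B:=2\rho\operatorname{diag}(u_2,\dots,u_n,0)$, direct calculation gives

$$u(x+p)=u-Jp+Q(p),\tag{2.1}$$

$$g=-2J^\top Wu,\qquad g_i=4\rho x_iu_{i+1}-2w_iu_i,\qquad H=2J^\top WJ+2B.\tag{2.2}$$

The Newton direction is $-H^{-1}g$, and the Gauss–Newton direction is $J^{-1}u$.

**Example 2.1.** Let $\mathbf 1_j:=e_1+\dots+e_j$ with $1\le j<n$. At this point $u=e_{j+1}$, $Je_{j+1}=e_{j+1}$ and $Be_{j+1}=0$. Hence both directions equal $e_{j+1}$, and the unit step leads to $\mathbf 1_{j+1}$. Moreover,

$$f(\mathbf 1_j)=\rho,\qquad g(\mathbf 1_j)=4\rho e_j-2\rho e_{j+1}.$$

Along this path the boundary between the ones and the zeros advances by one position per step. The objective records no progress until the last step. The filter does record progress, since the support of the gradient moves with the boundary. Section 4 shows that this behavior is robust for Gauss–Newton directions.

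**2.2. The front.** We work in the two sets

$$\mathcal D:=\{x: x\ge0,\ u\ge0\}\supset\mathcal S,\qquad \Omega:=\{x: f(x)\le1,\ x_n\le3/4\}.$$

On $\mathcal D$ we have $1\ge x_1\ge\dots\ge x_n\ge0$, and $H$ is positive definite. The identity $z_i=(1+x_{i-1})z_{i-1}+u_i$ gives, on $\mathcal D$,

$$z_n=\|u\|_1+\sum_{i<n}x_iz_i,\qquad z_j\le2^jU_j,\quad\text{where } U_j:=\max_{i\le j}u_i.\tag{2.3}$$

Consequently, on $\mathcal D$,

$$f\le\rho z_n^2\le\rho,\qquad\text{and}\qquad f\gtrsim4^{-m}\ \text{ if } x_m\le3/4.\tag{2.4}$$

In particular $f\gtrsim1$ on $\mathcal S$. On $\Omega$ all components are below $1.1$, because $x_i\ge1.1$ would force $x_{i+1}\ge x_i^2-0.1\ge1.1$. So on both sets $\|g\|\lesssim\sqrt f\lesssim1$ and $\|H\|\lesssim1$.

The *front* $t=t(x)$ is the least index with $x_t\le3/4$; we put $t=n$ if there is none. Suppose that $x\in\mathcal D$ or $f(x)\le1$. Then $x_i\ge-0.1$ and $|x_{i+1}|\le x_i^2+0.1$. Hence, once a component is at most $3/4$, so are all later ones, and

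$$x_i>3/4\ \ (i<t),\qquad |x_i|\le3/4\ \ (t\le i<n),\qquad |x_i|\le0.4\ \ (i\ge t+3).\tag{2.5}$$

If $x$ and $y$ are two such points, then $y_i-x_i>0.35$ for $t(x)+3\le i<t(y)$. Therefore

$$|t(x)-t(y)|\le3+9\|x-y\|^2.\tag{2.6}$$

We first show that neither of the two directions can leave $\mathcal D$.

**Lemma 2.2.** *Let $x\in\mathcal D$ and $\alpha\in[0,1]$.*

(a) *If $s$ is the Gauss–Newton direction, then $x+\alpha s\in\mathcal D$ and*

$$u(x+\alpha s)=(1-\alpha)u+\alpha^2Q(s),\tag{2.7}$$

$$\max(u_i,x_iz_i)\le s_i\le z_i,\qquad s_i\lesssim z_n2^{-|i-t|}.\tag{2.8}$$

*Moreover, $g^\top s=-2f$, $\ f\lesssim z_n\|g\|_\infty$ and $\delta\lesssim2^{-t}$.*

(b) *If $s$ is the Newton direction, then $x+\alpha s\in\mathcal D$ and $u(x+\alpha s)\ge\alpha^2Q(s)$.*

*Proof.* (a) From $s_1=u_1$ and $s_i=u_i+2x_{i-1}s_{i-1}$ we get $s\ge u\ge0$. Equation (2.1) gives (2.7), so $x+\alpha s\in\mathcal D$. Taking $\alpha=1$ shows that $s\le z$. Next, $s_1=z_1\ge x_1z_1$, and by induction

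$$s_i\ge u_i+2x_{i-1}^2z_{i-1}\ge x_i\big(u_i+(1+x_{i-1})z_{i-1}\big)=x_iz_i.$$

For $i<t$ we have $s_i\le z_i\le\ln(1/x_i)\le2^{i+1-t}\ln(1/x_{t-1})\lesssim2^{i-t}z_n$. Also $s_t\le z_n$. For $i>t$ we have $z_n\ge1/4$ and $s_i\le3x_{i-1}\le3(3/4)^{2^{i-1-t}}\lesssim2^{t-i}$. This proves (2.8). Finally, $2f=-g^\top s\le\|g\|_\infty\|s\|_1\lesssim z_n\|g\|_\infty$, and $\delta=s_1\lesssim 2^{-t}$.

(b) The direction is continuous on $\mathcal D$, and the points with $x>0$ and $u>0$ are dense in $\mathcal D$. So we may assume these strict inequalities. Put $v:=u-Js$. The Newton equation is $Bs=J^\top Wv$.

Replace $B$ temporarily by $B_\epsilon:=B+\epsilon e_ne_n^\top$ with $\epsilon>0$. The corresponding vector $v_\epsilon$ satisfies

$$(W^{-1}+JB_\epsilon^{-1}J^\top)Wv_\epsilon=u.$$

The matrix in parentheses is symmetric positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Letting $\epsilon\to0$ gives $v\ge0$. Hence

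$$u(x+\alpha s)=(1-\alpha)u+\alpha v+\alpha^2Q(s)\ge\alpha^2Q(s).$$

It remains to show that $y:=x+s\ge0$. By the definition of $v$,

$$y_i=x_{i-1}(x_{i-1}+2s_{i-1})-v_i\qquad(i\ge2).$$

The last two rows of the Newton equation read $v_n=0$ and $2\rho u_ns_{n-1}=w_{n-1}v_{n-1}$. Thus $s_{n-1}\ge0$ and $y_n\ge0$. Whenever $y_i\ge0$, we get $x_{i-1}+2s_{i-1}\ge0$, so $y_{i-1}\ge x_{i-1}/2$. Backward induction finishes the proof. $\square$

The next lemma says that $J$ is well conditioned except in one direction $h$, which is concentrated at the front.

**Lemma 2.3.** *Let $x\in\mathcal D\cup\Omega$, and define $h$ by $h_t=1$ and $(Jh)_i=0$ for $i\ge2$. Then the following hold.*

(a) *$\|h\|_1\lesssim1$, $\ h_1=\prod_{i<t}(2x_i)^{-1}$ and $g^\top h=-2\delta h_1$.*

(b) *$\|p-p_th\|^2\lesssim\sum_{i\ge2}(Jp)_i^2$ for every $p\in\mathbb R^n$.*

(c) *$f\lesssim\delta^2+\|g\|^2$.*

(d) *$|u_i|\lesssim\|g\|$ for $i\ge t$, and for $i<t$,*

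$$\Big|\rho u_{i+1}-\delta\prod_{j\le i}(2x_j)^{-1}\Big|\le G_i:=\max_{j\le i}|g_j|.\tag{2.9}$$

*Proof.* Put $b:=Jp$ and $p':=p-p_th$. Starting from $p'_t=0$, we have

$$p'_i=\frac{p'_{i+1}-b_{i+1}}{2x_i}\quad(i<t),\qquad p'_{i+1}=2x_ip'_i+b_{i+1}\quad(i\ge t).$$

By (2.5), $|p'_i|\lesssim\sum_{j\ge2}0.8^{|i-j|}|b_j|$, and Young's convolution inequality gives (b). In the same way $|h_i|\lesssim0.8^{|i-t|}$. Together with $Jh=h_1e_1$, this gives (a).

For (c), put $\bar u:=(u_2,\dots,u_n)$, and use the same recursions to choose $p$ with $p_t=0$ and $(Jp)_i=u_i$ for $i\ge2$. By (b),

$$2\rho\|\bar u\|^2=-g^\top p-2\delta p_1\lesssim(\|g\|+|\delta|)\|\bar u\|.$$

For (d), write (2.2) as $w_iu_i=2\rho x_iu_{i+1}-g_i/2$. Solving backward from $u_{n+1}=0$ and using (2.5) gives the first claim. Solving forward gives (2.9) by induction, because $2x_i>3/2$ for $i<t$. $\square$

## 3. THE LINE SEARCH ALGORITHMS

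We now recall the method of [5]. Its parameters are $\mu\in(0,\frac12)$, $\beta\in(0,1)$, $\tau>0$, $\gamma\in(0,1/\sqrt n]$ and a function $\phi:[0,1]\to[0,1]$. With

$$\psi_k(p):=p^\top g^{(k)}+\tfrac12\min(p^\top H^{(k)}p,0),$$

the sufficient decrease test for a step $p$ is

$$f(x^{(k)}+p)\le f_k+\mu\psi_k(p).\tag{3.1}$$

---

**Algorithm 1** (DFLS [5]).

**Step 0.** Choose $x^{(0)}$. Put $\mathcal F=\emptyset$, $F=f_0$ and $k=0$.

**Step 1.** Stop if $g^{(k)}=0$.

**Step 2.** Choose a descent direction $s$, and a vector $d$ with $d^\top g^{(k)}\le0$ and $d^\top H^{(k)}d\le0$. If $d\ne0$, multiply it by $|d^\top H^{(k)}d|/\|d\|^3$.

**Step 3.** Go to Step 4 if $\psi_k(s)\le\tau\psi_k(d)$, and to Step 5 otherwise.

**Step 4.** Try $x^+=x^{(k)}+\alpha s$ for $\alpha=1,\beta,\beta^2,\dots$ until a point is accepted.

- **4.1.** Accept $x^+$ if $\alpha s$ satisfies (3.1).
- **4.2.** Otherwise, accept $x^+$ if $d=0$ was chosen, $f(x^+)\le F$ and (1.2) holds. In this case add $g(x^+)$ to $\mathcal F$ and delete the entries that it dominates.

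**Step 5.** If $d$ violates (3.1), take the first $\alpha$ among $\beta,\beta^2,\dots$ for which $\alpha d$ satisfies it. Otherwise take any $\alpha\in[1,\bar\alpha]$ for which $\alpha d$ satisfies it. Accept $x^+=x^{(k)}+\alpha d$, and put $F=f(x^+)$ and $\mathcal F=\emptyset$.

On acceptance in Step 4 or Step 5, put $\alpha_k=\alpha$ and $x^{(k+1)}=x^+$, increase $k$, and return to Step 1.

---

As printed in [5], Step 5 has $\bar\alpha=1$; we allow any fixed $\bar\alpha\ge1$. We have also set the stopping tolerance to zero. Positive tolerances are discussed in Remark 5.6.

The competing methods have no filter, but they may be nonmonotone.

---

**Algorithm 2** (Line search without a filter). Delete Step 4.2 from Algorithm 1, and replace $f_k$ in (3.1) by a reference value $R_k$. For a fixed integer $L\ge1$ and a fixed $\eta\in(0,1]$, these values satisfy

$$R_0=f_0,\qquad f_{k+1}\le R_{k+1}\le R_k,\qquad R_{k+L}\le(1-\eta)R_k+\eta\max_{k<l\le k+L}f_l.\tag{3.2}$$

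---

The monotone rule $R_k=f_k$ has $L=\eta=1$. The rule of [13] takes the largest of the last $L$ objective values, and has $\eta=1$. The rule of [15] takes $R_{k+1}$ to be a convex combination of $R_k$ and $f_{k+1}$. If its averaging parameter is at most $\eta_{\max}<1$, then the weight of $f_{k+1}$ is at least $1-\eta_{\max}$, so (3.2) holds with $L=1$ and $\eta=1-\eta_{\max}$.

Suppose that either algorithm starts in $\mathcal S$ and uses Newton or Gauss–Newton directions. By Lemma 2.2 it stays in $\mathcal D$. There $H$ is positive definite, so $d=0$, Step 5 never occurs, $F=f_0$ and $\psi_k(p)=p^\top g^{(k)}$. The monotone version of Algorithm 2 is then plain Armijo backtracking, to which ALS also reduces. Since $\mathcal D$ is compact, both directions satisfy (1.3) on it, although the constants may depend on $n$.

Two elementary facts will be used repeatedly.

**(F1)** If $x^{(0)}\in\mathcal S$, the iterates lie in $\mathcal D\cup\{f\le1\}$, and the steps before $T_n$ have norm $\lesssim1$, then $T_m\gtrsim m$. Indeed, $t_0\le2$, $t_{T_m}\ge m$, $T_m\ge1$, and by (2.6) the front moves a bounded distance per step.

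**(F2)** If a nonincreasing positive sequence $b_k\lesssim1$ satisfies $b_k-b_{k+L}\gtrsim b_k^{1+\nu}$ for fixed $L$ and $\nu>0$, then $b_k\lesssim(k+1)^{-1/\nu}$. Indeed, $b_k^{-\nu}$ grows by at least a constant every $L$ steps.

## 4. CONVERGENCE ANALYSIS WITH THE FILTER

First, we verify that the filter accepts the path of Example 2.1.

**Theorem 4.1.** *Algorithm 1 with Newton directions and $x^{(0)}=e_1$ takes only unit steps and reaches $x^*$ after exactly $n-1$ iterations.*

*Proof.* Suppose that the current iterate is $\mathbf 1_j$ with $j\le n-2$. The trial point $\mathbf 1_{j+1}$ has value $\rho=F$, so it violates (3.1) and is examined in Step 4.2. Every filter entry has the form $g(\mathbf 1_i)$ with $i\le j$. Its $i$th component is $4\rho$ and its norm is $\sqrt{20}\rho$, whereas $g_i(\mathbf 1_{j+1})=0$. Since $\gamma\phi(1)\sqrt{20}\le\sqrt{20/3}<4$, condition (1.2) holds. The last step reduces $f$ from $\rho$ to $0$, and it satisfies (3.1) because $g^\top s=-2\rho$ and $\mu<1/2$. $\square$

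The equality $f(x^+)=F$ is not essential here. If $\mu\le1/202$ and the start is $-e_n$, then $F=101$, and the first Newton step is an Armijo step to $e_1$.

Second, we turn to general starting points. The following assumption holds for the rest of this section.

**Assumption 4.2.** *Algorithm 1 starts in $\mathcal S$ and uses Gauss–Newton directions.*

By (2.7), (2.8) and the convexity of $\|\cdot\|_W^2$, there is a constant $C_0$ with

$$f(x+\alpha s)\le(1-\alpha)f+C_0\alpha^3z_n^4.\tag{4.1}$$

Thus (3.1) holds whenever $C_0\alpha^2z_n^4\le(1-2\mu)f$, and backtracking gives

$$\alpha_k\gtrsim\sqrt{f_k}\ge\delta_k.\tag{4.2}$$

In particular $\alpha_0\gtrsim1$. Our aim is to show that $\alpha_k$ never falls below a small power $a$ of $\beta$. We require $a\le\frac56\alpha_0^2$, and we fix $a$ in the proof of Theorem 4.5. Until then, all constants are independent of $a$ and $\phi$.

The first step is to show that the moving front leaves a trail of residuals behind it.

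**Lemma 4.3.** *Suppose Assumption 4.2 holds. At the iterate $x^{(k)}$,*

(a) *$u_{i+1}\gtrsim\delta$ for $2\le i<t$;*

(b) *if $k\ge1$ and $\alpha_l\ge a$ for all $l<k$, then $U_j\gtrsim az_j$ for $1\le j\le n$.*

*Proof.* (a) We may assume $\delta_k>0$. Since $\delta_{l+1}=(1-\alpha_l)\delta_l$, (2.7) and (4.2) give

$$\frac{u^{(k)}_{i+1}}{\delta_k}\ge\sum_{l<k}\frac{\alpha_l^2(s^{(l)}_i)^2}{\delta_{l+1}}\gtrsim\sum_{l<k}\alpha_l(s_i^{(l)})^2.$$

The $i$th component has increased from at most $1/4$ to more than $3/4$. Consider the steps that start below $3/4$ and end above $1/4$. Their increments $\alpha_ls_i^{(l)}$ add up to at least $1/2$. By (2.8), each of them has $s_i\ge\max(x_i/4,\,1/4-x_i)\ge1/20$. So the last sum is at least $1/40$.

(b) Put $\Phi(\xi):=\xi^2(1-\xi)$. We claim that at $x^{(1)},\dots,x^{(k)}$,

$$u_{i+1}\ge\tfrac a5\Phi(x_i)\qquad(2\le i<n).\tag{4.3}$$

At the starting point $x_i\le1/4$, so $s_i\ge3x_i/4$ and $x_i^{(1)}\le7s_i/3$. Hence $u^{(1)}_{i+1}\ge\alpha_0^2s_i^2\ge\alpha_0^2\Phi(x_i^{(1)})/6$, which gives (4.3) at $x^{(1)}$.

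For a later step, put $y:=x_i+\alpha s_i$. By (2.8), $1-y\le(1-\alpha)z_i+\alpha z_i^2$. Also $y^2\le x_i^2+2\alpha s_iy$ and $y(1-y)\le(x_i+s_i)z_i\le2s_i$. Therefore

$$\Phi(y)\le x_i^2(1-y)+4\alpha s_i^2\le(1-\alpha)\Phi(x_i)+5\alpha s_i^2.$$

Since $\alpha\ge a$, (2.7) shows that (4.3) is preserved.

If $j>t$, then $z_j\le4z_t$ and $U_j\ge U_t$, so it suffices to treat $j\le t$. The case $j=1$ is clear. For $j\ge2$ we have $z_j\le2z_{j-1}+u_j$. Finally, $az_{j-1}\lesssim U_j$, by $z_1=u_1$ if $j=2$ and by (4.3) if $j\ge3$. $\square$

Next, we show that this trail is visible in the gradient. Recall $G_j$ from (2.9).

**Lemma 4.4.** *Suppose Assumption 4.2 holds. There is a constant $K\ge1$ such that, at every iterate, the conditions $1\le j<t$ and $z_{j+1}>K\delta$ imply $G_j\gtrsim U_{j+1}$.*

*Proof.* By (2.9), $u_{i+1}\le(2/3)^i\delta+G_j$ for $i\le j$. So $U_{j+1}\le\delta+G_j$, and it suffices to prove $\delta\lesssim G_j$. Write Lemma 4.3(a) as $u_{i+1}\ge c\delta$. Choose $j_0\ge2$ with $(2/3)^{j_0}\le c/2$, and put $K:=2^{j_0+1}$.

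If $j\ge j_0$, then $c\delta\le u_{j_0+1}\le c\delta/2+G_j$. If $j<j_0$, then (2.3) gives $K\delta<z_{j+1}\le2^{j_0}(\delta+G_j)$, so $\delta<G_j$. $\square$

Behind the front, a Gauss–Newton step multiplies the gradient by almost exactly $1-\alpha$. This gives each filter entry a component on which later trial points improve.

**Theorem 4.5.** *Suppose Assumption 4.2 holds. Suppose also that $\phi(\alpha)=o(\alpha^3)$ as $\alpha\to0$, or that $n\ge n_0$, where $n_0$ is a constant depending only on $\mu$ and $\beta$. Then $\alpha_k\ge a$ for all $k$, where $a>0$ is a constant.*

*Proof.* We have $\alpha_0\ge a$. Let $k\ge1$, assume $\alpha_l\ge a$ for $l<k$, and suppose that the backtracking at iteration $k$ reaches $\alpha=a$ and that (3.1) fails there. We must show that Step 4.2 accepts the trial point $x^+$.

By (4.1), $f_k\lesssim a^2(z_n^{(k)})^4$. By Lemma 4.3(b), $f_k\gtrsim a^2(z_n^{(k)})^2$. Hence $z_n^{(k)}\ge c_3$ for a constant $c_3>0$, and

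$$f(x^+)\lesssim a^2,\qquad\|g^+\|\lesssim a.\tag{4.4}$$

Since $F=f_0\gtrsim1$, we have $f(x^+)\le F$ when $a$ is small.

Now fix a filter entry $g=g(x)$, where $x=x^{(l)}$ and $1\le l\le k$. Until the end of the proof, quantities without a superscript refer to $x$. The components of the iterates are nondecreasing, so $z_n\ge c_3$. Let $\sigma<\min(1/4,c_3)$ be a positive number, to be chosen independently of $a$, and put

$$\theta:=\max(K\delta,\sigma a).$$

*Case 1: $\theta\le\sigma$.* Let $j$ be the largest index with $z_j\le\theta$. Since $z_1\le\theta<\min(1/4,z_n)$, we have $1\le j<t$ and $z_{j+1}>\theta\ge K\delta$. Lemmas 4.4 and 4.3(b) give

$$G_j\gtrsim U_{j+1}\gtrsim\max(\delta,a\theta)\gtrsim\theta^2/\sigma.\tag{4.5}$$

For the last inequality, note that $\delta\ge\theta^2/(K\sigma)$ if $\theta=K\delta$, while $a\theta=\theta^2/\sigma$ if $\theta=\sigma a$. The constants in (4.5) do not depend on $\sigma$.

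Let $P$ be the product of the factors $1-\alpha$ over the steps from $x$ to $x^+$, including the trial step. Then $1-P\ge a$. In all these steps, the first $j$ components of the direction lie in $[0,\theta]$. Induction on the steps, using (2.7) and (2.8), yields

$$0\le u_i^+-Pu_i\le(1-P)\theta^2\quad(i\le j+1),\qquad 0\le x_i^+-x_i\le(1-P)\theta\quad(i\le j).$$

By (2.2) and (4.5), for $i\le j$,

$$|g_i^+-Pg_i|\le4\rho(1-P)(\theta^2+\theta U_{j+1})\lesssim\sigma(1-P)G_j.$$

We fix the constant $\sigma$ so small that this is at most $(1-P)G_j/2$. For an index $i\le j$ with $|g_i|=G_j$, it follows that

$$|g_i|-|g_i^+|\ge(1-P)G_j/2\ge aG_j/2\gtrsim a^3.$$

*Case 2: $\theta>\sigma$.* Now $\delta>\sigma/K$, so Lemma 2.2(a) gives $\|g\|_\infty\gtrsim f\ge\delta^2\gtrsim1$. If $a$ is small, (4.4) shows that $|g_i|-|g_i^+|\gtrsim1$ for some $i$.

In both cases some component improves by a constant multiple of $a^3$, and $\|g\|\lesssim1$. Hence there is a constant $c_4>0$ such that, for all sufficiently small $a$, condition (1.2) holds provided that

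$$\gamma\phi(a)\le c_4a^3.$$

If $\phi(\alpha)=o(\alpha^3)$, we choose $a$ so small that $\phi(a)\le c_4a^3$. Otherwise we fix $a$ first and use $\gamma\phi(a)\le n^{-1/2}$, which is at most $c_4a^3$ for $n\ge n_0$. This completes the induction. $\square$

Finally, we count the iterations.

**Theorem 4.6.** *Under the assumptions of Theorem 4.5, $T_n\asymp n$. For every $\varepsilon\in(0,1)$, the algorithm reaches a point with $\|x-x^*\|_\infty\le\varepsilon$ and $\|g\|\le\varepsilon$ after $O(n+\log(1/\varepsilon))$ iterations and evaluations. Its directions satisfy (1.3) with constants independent of $n$ and of the starting point.*

*Proof.* By (2.3) and (2.8), $\|s\|_1\ge z_n/2$. While $z_n\ge1/2$, the sum $\sum_iz_i\le n$ therefore decreases by at least $a/4$ per iteration. Afterward $s_n\ge x_nz_n\ge z_n/2$, so each iteration multiplies $z_n$ by at most $1-a/2$. The upper bounds follow, because $\|x-x^*\|_\infty=z_n$, $\|g\|\lesssim\sqrt f\lesssim z_n$, and each line search makes a bounded number of trials. The bound $T_n\gtrsim n$ follows from (2.8) and (F1).

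For (1.3), we have $-g^\top s=2f\gtrsim\|g\|^2$. Also $f\gtrsim a^2z_n^2$ at every iterate, by Lemma 4.3(b) and $f_0\gtrsim1$. Hence $\|g\|\gtrsim f/z_n\gtrsim a^2z_n\gtrsim a^2\|s\|$. $\square$

## 5. LOWER BOUNDS WITHOUT THE FILTER

Without the filter, the sufficient decrease test drives $f$ down geometrically as the front advances. Small values of $f$ in turn permit only short steps. We make this precise for each of the three classes of directions.

For the first two classes the iterates lie in $\mathcal D$, and we use the following notation. Let $3\le m\le n-1$ and $T_m<\infty$. Let $A_m$ be the least index such that $x_m^{(k)}>9/16$ for all $k\in[A_m,T_m]$. Since $x_m\le x_{m-1}^2$,

$$A_m\ge T_{m-1}\ge1,\qquad x_m^{(A_m-1)}\le9/16,\qquad t_k=m\ \text{ for } A_m\le k<T_m.\tag{5.1}$$

First, we consider Newton directions.

**Lemma 5.1.** *Let $x\in\mathcal D\setminus\{x^*\}$, let $s$ be the Newton direction, and let $\alpha$ be the monotone Armijo step-length. Put $\Lambda:=-g^\top s$ and $\Delta:=f(x)-f(x+\alpha s)$. Then*

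(a) *$\|g\|^2\lesssim\Lambda\le2f$, $\ u_{i+1}s_i^2\lesssim\Lambda$ for all $i$, and $\|s\|\lesssim|s_t|+\sqrt\Lambda\lesssim1$;*

(b) *$\alpha\gtrsim\min\big(1,\Lambda^{1/3}\|s\|^{-4/3}\big)$;*

(c) *$|\alpha s_i|^4\lesssim\Delta$ for $i<n$;*

(d) *$\Delta\gtrsim f^{4/3}$.*

*Proof.* (a) We have $\Lambda=g^\top H^{-1}g\gtrsim\|g\|^2$ and

$$\Lambda=s^\top Hs=2\|Js\|_W^2+4\rho\sum_iu_{i+1}s_i^2.$$

Hence $\Lambda=2u^\top WJs\le\sqrt{2f\Lambda}$, that is, $\Lambda\le2f$. Lemma 2.3(b) gives $\|s-s_th\|\lesssim\sqrt\Lambda$, and $|s_t|\le1$ by Lemma 2.2(b).

(b) Put $q:=\|Q(s)\|_W\lesssim\|s\|^2$. By (2.1),

$$f(x+\alpha s)=f-(\alpha-\tfrac12\alpha^2)\Lambda-2\alpha^3(Js)^\top WQ(s)+\alpha^4q^2.\tag{5.2}$$

The cubic term is at most $\sqrt2\alpha^3q\sqrt\Lambda$ in absolute value. If $\alpha\le1$ and $\alpha^3q^2\le c\Lambda$, the last two terms total at most $(\sqrt{2c}+c)\alpha\Lambda$. For a small constant $c$ this is at most $(\frac12-\mu)\alpha\Lambda$, so (3.1) holds. This proves (b).

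(c) Since the accepted step decreases $f$, (5.2) gives

$$\alpha^4q^2\le\alpha\Lambda+\sqrt2\alpha^3q\sqrt\Lambda\le2\alpha\Lambda+\tfrac12\alpha^4q^2.$$

Thus $\rho|\alpha s_i|^4\le\alpha^4q^2\le4\alpha\Lambda\le4\Delta/\mu$.

(d) By (2.2), $u_i\le2u_{i+1}+\|g\|$ for $i\ge2$. With Lemma 2.3(d), this yields $u_{i+1}\lesssim2^{|i-t|}\|g\|$. Let $p$ be the Gauss–Newton direction. By Lemma 2.2(a),

$$p^\top Hp=2f+4\rho\sum_iu_{i+1}p_i^2\lesssim\|g\|.$$

The Cauchy–Schwarz inequality gives $\Lambda\ge(g^\top p)^2/p^\top Hp\gtrsim f^2/\|g\|$. Since also $\Lambda\gtrsim\|g\|^2$, we obtain $\Lambda\gtrsim f^{4/3}$.

Next we show that $f\|s\|\lesssim\Lambda$. By Lemma 2.3(a),

$$2\delta h_1|s_t|=|g^\top s-g^\top(s-s_th)|\lesssim\Lambda+\|g\|\sqrt\Lambda\lesssim\Lambda.$$

Since $\delta\lesssim2^{-t}\le h_1$, Lemma 2.3(c) gives $f|s_t|\lesssim\delta^2|s_t|+\|g\|^2\lesssim\Lambda$. Moreover, $f\sqrt\Lambda\lesssim\Lambda^{5/4}\lesssim\Lambda$. So $f\|s\|\lesssim\Lambda$ by (a). Finally, by (b),

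$$\Delta\ge\mu\alpha\Lambda\gtrsim\min\big(\Lambda,(\Lambda/\|s\|)^{4/3}\big)\gtrsim f^{4/3}.\qquad\square$$

**Theorem 5.2.** *Let Algorithm 2 start in $\mathcal S$ and use Newton directions and the monotone rule. Then*

$$T_m\asymp4^{m/3}\quad(2\le m\le n),\qquad f_k\asymp(k+1)^{-3}\quad(k<T_n).$$

*Proof.* Lemma 5.1(d) and (F2) give $f_k\lesssim(k+1)^{-3}$. Applying (2.4) at $k=T_m-1$ gives $T_m\lesssim4^{m/3}$.

For the lower bound, let $m_0\le m\le n-1$, where $m_0$ is a large constant. Put $\omega=\omega_m:=f_{A_m}$ and $N:=T_m-A_m$. By (F1) and (5.1), $\omega\le f_{A_m-1}\lesssim m^{-3}$. For large $m_0$, we thus have $\omega\le1$ and, by Lemma 5.1(c), $x_m^{(A_m)}\le10/16$. So the $m$th component gains at least $1/8$ in the next $N$ steps. Lemma 5.1(c) and Hölder's inequality give

$$\tfrac18\lesssim\sum_{k=A_m}^{T_m-1}(f_k-f_{k+1})^{1/4}\le N^{3/4}\omega^{1/4},\qquad\text{so}\qquad N\gtrsim\omega^{-1/3}.\tag{5.3}$$

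We claim that, for a large constant $K_1$,

$$f_{T_m}\le\max(K_14^{-m},\omega/4).\tag{5.4}$$

Suppose not, and let $A_m\le k<T_m$. Then $t_k=m$, so Lemmas 2.2(a) and 2.3(c) give $f_k\lesssim4^{-m}+\|g^{(k)}\|^2$. As $f_k>K_14^{-m}$, we get $f_k\lesssim\|g^{(k)}\|^2$. Hence $\Lambda_k\asymp\omega$ by Lemma 5.1(a). Summing the Armijo inequalities and using Lemma 5.1(a) and (b), we find

$$\sum_{k=A_m}^{T_m-1}\alpha_k\lesssim1,\qquad \alpha_k\gtrsim\min\big(1,\omega^{1/3}|s_m^{(k)}|^{-4/3}\big).\tag{5.5}$$

Consider two consecutive indices $k,k+1$ in this range. If $|s_m^{(k)}|\le\omega^{1/6}$, then $\alpha_k\gtrsim\omega^{1/9}$. Otherwise $\omega^{1/6}<|s_m^{(k)}|\le1$, and (5.5) gives $\alpha_k|s_m^{(k)}|\gtrsim\omega^{1/3}$. By Lemma 2.2(b), this step creates a residual $u_{m+1}^{(k+1)}\gtrsim\omega^{2/3}$. Lemma 5.1(a) then gives $|s_m^{(k+1)}|\lesssim\omega^{1/6}$, so $\alpha_{k+1}\gtrsim\omega^{1/9}$.

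In either case $\alpha_k+\alpha_{k+1}\gtrsim\omega^{1/9}$. By (5.5), $N\lesssim\omega^{-1/9}$. For large $m_0$ this contradicts (5.3), and (5.4) is proved.

For $m\le n-2$ we have $\omega_{m+1}\le f_{T_m}$, so (5.4) implies $4^{m+1}\omega_{m+1}\le\max(4K_1,4^m\omega_m)$. Hence $\omega_m\lesssim4^{-m}$, and (5.3) gives $T_m\gtrsim4^{m/3}$ for $m_0\le m\le n-1$. The other values of $m$ follow from $T_m\ge1$ and $T_n\ge T_{n-1}$.

Finally, given $k<T_n$, let $m\ge2$ be the least index with $k<T_m$. Then $4^{m/3}\lesssim k+1$, so (2.4) gives $f_k\gtrsim(k+1)^{-3}$. $\square$

Second, we consider the directions used in Theorem 4.6.

**Theorem 5.3.** *Let Algorithm 2 start in $\mathcal S$ and use Gauss–Newton directions and any reference values satisfying (3.2). There is a constant $\kappa>1$ such that $T_m\gtrsim\kappa^m$ for $2\le m\le n$.*

*Proof.* Since $R_k\ge f_k$, the bound (4.2) remains valid. We also have $f_{k+1}\gtrsim f_k$ for $k<T_{n-1}$. Indeed, if $\alpha_k\le\beta$, then (2.7) gives $f_{k+1}\ge(1-\beta)^2f_k$. If $\alpha_k=1$, then $f_{k+1}\ge\rho s_t^4\gtrsim1$, where $s$ and $t\le n-1$ refer to $x^{(k)}$. Here we use $s_t=z_t\ge1/4$ when $t=1$, and otherwise

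$$s_t\ge u_t+2x_{t-1}^2z_{t-1}\ge u_t+z_{t-1}\ge z_t/2\ge1/8.$$

We claim that $R_k-R_{k+2L}\gtrsim R_k^{3/2}$ whenever $k+2L\le T_{n-1}$. This is clear if $R_{k+L}\le(1-\eta/2)R_k$. Otherwise, by (3.2), one of $f_{k+1},\dots,f_{k+L}$ exceeds $R_k/2$. Then $f_l\gtrsim R_k$ for $k+L\le l<k+2L$. For these $l$, (4.2) gives

$$R_k-f_{l+1}\ge2\mu\alpha_lf_l\gtrsim R_k^{3/2},$$

and (3.2) proves the claim. By (F2), $f_k\lesssim(k+1)^{-2}$ for $k\le T_{n-1}$. In particular $T_{n-1}$ is finite, by (2.4).

Let $m_0\le m\le n-1$ with $m_0$ a large constant, and put $N:=T_m-A_m$. For $A_m-1\le k<T_m$, (2.7), (5.1) and (F1) give

$$(\alpha_ks_m^{(k)})^2\le u_{m+1}^{(k+1)}\lesssim1/T_{m-1}\lesssim1/m.$$

So these increments of $x_m$ are at most $1/16$. By (5.1), their sum over $A_m\le k<T_m$ lies in $[1/8,1/4]$. In this range $s_m^{(k)}\ge3/16$ by (2.8). Hence $\alpha_k\le1/3$ and $\sum\alpha_k\le4/3$, so that $\prod(1-\alpha_k)\gtrsim1$. By (2.7) and the Cauchy–Schwarz inequality,

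$$\frac1{T_m}\gtrsim u_{m+1}^{(T_m)}\gtrsim\sum_{k=A_m}^{T_m-1}(\alpha_ks_m^{(k)})^2\gtrsim\frac1N.$$

Thus $T_m-T_{m-1}\ge N\gtrsim T_m$, which gives geometric growth. The other values of $m$ are treated as in Theorem 5.2. $\square$

Finally, we allow arbitrary gradient-related directions. The iterates may now leave $\mathcal D$, so we need estimates on $\Omega$.

**Lemma 5.4.** *On $\Omega$ we have*

$$4^{-t}\lesssim f\lesssim4^{-t}+\|g\|^2,\qquad4^{-t}\lesssim\|g\|_\infty,\qquad-\lambda_{\min}(H)\lesssim\|g\|.$$

*In particular, $f\lesssim\|g\|$.*

*Proof.* If $t=1$, then $\delta\ge1/4$ and Lemma 2.3(a) gives $\|g\|_\infty\gtrsim1$, so all claims are immediate.

Let $t\ge2$. Then $3/4<x_{t-1}\le\sqrt{0.85}$. Put $\xi_{t-1}:=x_{t-1}$, and $\xi_i:=\sqrt{\xi_{i+1}}$ for $i\le t-2$. Then $3/4<\xi_i<1$ and $1-\xi_1\asymp2^{-t}$. For $i\le t-2$,

$$x_i-\xi_i=\frac{x_{i+1}-\xi_{i+1}+u_{i+1}}{x_i+\xi_i}.$$

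The denominator exceeds $3/2$, and $|u_{i+1}|\le(|\delta|+\|g\|_\infty)/100$ by (2.9). Backward induction gives

$$|x_i-\xi_i|\le(|\delta|+\|g\|_\infty)/50\qquad(i<t).\tag{5.6}$$

Since $\delta=(1-\xi_1)+(\xi_1-x_1)$, we conclude that

$$2^{-t}\lesssim|\delta|+\|g\|_\infty,\qquad|\delta|\lesssim2^{-t}+\|g\|_\infty,\qquad-\delta\lesssim\|g\|_\infty.\tag{5.7}$$

The bounds on $f$ follow from (5.7), $\|g\|\lesssim\sqrt f$ and Lemma 2.3(c).

For the gradient bound, we may assume $\|g\|_\infty\le c2^{-t}$ with $c$ a small constant. Then $|\delta|\asymp2^{-t}$ by (5.7), and $x_i\le1+O(2^{-t})$ for $i<t$ by (5.6). So $h_1\gtrsim2^{-t}$, and Lemma 2.3(a) gives $\|g\|_\infty\gtrsim|\delta|h_1\gtrsim4^{-t}$.

Lastly, (5.7) and Lemma 2.3(d) give $-u_i\lesssim\|g\|$ for all $i$. Since $H-2B$ is positive semidefinite, the eigenvalue bound follows. $\square$

The next proof uses two known devices. One is the comparison of gradients across a memory window, as in Dai's analysis of nonmonotone line searches [6]. The other is the bound on path length that comes from a Łojasiewicz inequality; see [1]. Here the inequality $f\lesssim\|g\|^2$ is available as long as $f$ is well above $4^{-t}$.

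**Theorem 5.5.** *Let Algorithm 2 start at a point of $\mathcal S$ with $f\le1$, for example the origin. Let its directions $s$ satisfy (1.3) with $c_1,c_2$ independent of $n$. Then, for every choice of $s$, $d$ and the reference values,*

$$T_m\asymp4^m\qquad(2\le m\le n).$$

*The constants depend only on $c_1,c_2,\mu,\beta,\tau,\bar\alpha,L$ and $\eta$.*

*Proof.* All iterates satisfy $f_k\le R_0\le1$, so $x^{(k)}\in\Omega$ for $k<T_n$. Put $p^{(k)}:=x^{(k+1)}-x^{(k)}$.

*One iteration.* We show that, for $k<T_n$,

$$\|p^{(k)}\|\lesssim\|g^{(k)}\|,\qquad\|g^{(k+1)}\|\lesssim\|g^{(k)}\|,\qquad R_k-f_{k+1}\gtrsim\|g^{(k)}\|^2.\tag{5.8}$$

After the scaling in Step 2, $d^\top Hd=-\|d\|^3$. Hence $\|d\|\le\max(0,-\lambda_{\min}(H))\lesssim\|g\|$ by Lemma 5.4. With (1.3), this gives the first inequality. It also shows that all trial points lie in a cube $[-C,C]^n$. On this cube the tridiagonal matrix $H$ is bounded and Lipschitz continuous, uniformly in $n$, which gives the second inequality.

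By Taylor's theorem,

$$f(x+\alpha s)-f-\psi_k(\alpha s)\lesssim\alpha^2\|s\|^2\lesssim\alpha|\psi_k(\alpha s)|,$$

$$f(x+\alpha d)-f-\psi_k(\alpha d)\lesssim\alpha^3\|d\|^3\le2\alpha|\psi_k(\alpha d)|.$$

So $\alpha_k\gtrsim1$ in either line search. By (1.3) and Step 3, the selected direction $p$ satisfies $-\psi_k(p)\gtrsim\|g\|^2$. Since $\psi_k(\alpha p)\le\min(\alpha,\alpha^2)\psi_k(p)$, the third inequality follows.

By (5.8) and (2.6), there is a constant integer $C_1$ with $|t_{k+1}-t_k|\le C_1$ for $k<T_n$.

*One window.* Let $k+L<T_n$ and $\Delta_k:=R_k-R_{k+L}$. Let $l\in(k,k+L]$ maximize $f_l$. By (3.2) and (5.8),

$$\Delta_k\ge\eta(R_k-f_l)\ge\eta(R_{l-1}-f_l)\gtrsim\|g^{(l-1)}\|^2\gtrsim\|g^{(l)}\|^2+\|g^{(k+L)}\|^2.$$

In particular $R_k\le f_l+\Delta_k/\eta$. Applying Lemma 5.4 at $x^{(l)}$, we obtain

$$\|p^{(k+L)}\|^2\lesssim\Delta_k,\qquad R_k\lesssim\Delta_k+4^{-t_k},\qquad R_k\lesssim\sqrt{\Delta_k}.\tag{5.9}$$

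The last inequality and (F2) give $R_k\lesssim1/(k+1)$ for $k<T_n$. Since $f_k\gtrsim4^{-m}$ for $k<T_m$, the upper bound $T_m\lesssim4^m$ follows.

*Decay of the reference value.* We claim that

$$R_k\lesssim4^{-t_k}\qquad(k<T_n).\tag{5.10}$$

By (5.9), there are constants $K_2$ and $c>0$ such that $R_l>K_24^{-t_l}$ and $l+L<T_n$ imply $R_{l+L}\le(1-c)R_l$. Let $r$ be a large constant integer. If $t_k\le r+2$, then (5.10) is trivial. Otherwise, suppose that $R_k>K_24^{r-t_k}$. Let $k'<k$ be the last index before $k$ with $t_{k'}\le t_k-r$; it exists because $t_0\le2$.

For $k'<l\le k$ we have $R_l\ge R_k>K_24^{-t_l}$. So $R_l\lesssim(1-c)^{(l-k')/L}$ for $k'\le l\le k$, and

$$\|x^{(k)}-x^{(k')}\|\le\sum_{l=k'}^{k-1}\|p^{(l)}\|\lesssim\sum_{l=k'}^{k-1}\sqrt{R_l}\lesssim1,$$

with constants independent of $r$. By (2.6), $r\le t_k-t_{k'}\lesssim1$. This is false for large $r$, which proves (5.10).

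*The lower bound.* As $T_m\ge1$, we may assume that $m$ exceeds a large constant. Let $k_1$ be the first index with $t_{k_1}\ge m-C_1-3$. Then $L\le k_1<T_m$ and $t_{k_1}\le m-3$. Hence $x_m^{(k_1)}\le0.4$ by (2.5), and $R_{k_1-L}\lesssim4^{-m}$ by (5.10). The Cauchy–Schwarz inequality and (5.9) give

$$0.35^2\le T_m\sum_{k=k_1}^{T_m-1}\|p^{(k)}\|^2\lesssim T_m\sum_{k=k_1}^{T_m-1}\Delta_{k-L}\le T_m\,L\,R_{k_1-L}\lesssim T_m4^{-m}.\qquad\square$$

**Remark 5.6.** In all three theorems, $\|g^{(k)}\|_\infty\gtrsim4^{-t_k}$ for $k<T_n$, by Lemma 2.2(a) and (2.4), or by Lemma 5.4. Hence the stopping test $\|g\|_\infty\le\varepsilon$ of [5] requires at least a constant multiple of $\min(\varepsilon^{-1/3},4^{n/3})$ iterates in Theorem 5.2, and of $\min(\varepsilon^{-1},4^n)$ iterates in Theorem 5.5. With a loose tolerance these methods may stop far from $x^*$. This is why exponential bounds on $T_n$ are compatible with dimension-free complexity theory; compare the discussion of Jarre's example in [3].

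**Remark 5.7.** The filter has limits as well. Let Algorithm 1 start in $\Omega$ and use any directions satisfying (1.3) with constants independent of $n$. Its iterates satisfy $f_k\le f_0$, so, as in (5.8), its steps before $T_n$ have norm $\lesssim\sqrt{f_0}$. From the origin, (F1) gives $T_n\gtrsim n$, so the order in Theorem 4.6 cannot be improved within this class of directions. From the point of $\mathcal D$ with $u_2=\dots=u_n=0$ and $x_n=1/2$, we have $f_0\lesssim4^{-n}$, and hence $T_n\gtrsim2^n$. So some restriction on the starting point is needed for fast convergence with such directions.

## 6. CONCLUSION

On EXTROSNB, the gain from the filter in DFLS can be exponential in the dimension. From the origin, $\Theta(n)$ iterations suffice with the filter and suitable uniformly gradient-related directions. Without the filter, every choice of such directions needs $\Theta(4^n)$ iterations, also under the classical nonmonotone rules with fixed parameters. Those rules allow $f$ to rise, but they still force it down over every few iterations. The filter lets $f$ stay bounded away from zero while the front travels, and it recognizes progress from the gradient components that the front leaves behind.

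For large $n$, Theorem 4.5 also applies to the fixed envelope $\phi\equiv1$, so the gain comes from the multidimensional filter rather than from the dwindling. Two questions about exact Newton directions remain open here: whether the filter method is fast from all of $\mathcal S$, and what the nonmonotone rules cost.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. **16** (2005), 531–547.

[2] I. Bongartz, A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *CUTE: constrained and unconstrained testing environment*, ACM Trans. Math. Software **21** (1995), 123–160.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *A note about the complexity of minimizing Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw. **28** (2013), 451–457.

[4] C. Cartis, Ph. R. Sampaio, and Ph. L. Toint, *Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization*, Optimization **64** (2015), 1349–1361.

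[5] Y. Chen and W. Sun, *A dwindling filter line search method for unconstrained optimization*, Math. Comp. **84** (2015), 187–208.

[6] Y.-H. Dai, *On the nonmonotone line search*, J. Optim. Theory Appl. **112** (2002), 315–330.

[7] D. Davis, D. Drusvyatskiy, and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791 (2024).

[8] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program. **91** (2002), 239–269.

[9] N. I. M. Gould, S. Leyffer, and Ph. L. Toint, *A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares*, SIAM J. Optim. **15** (2004), 17–38.

[10] N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint, *Exploiting negative curvature directions in linesearch methods for unconstrained optimization*, Optim. Methods Softw. **14** (2000), 75–98.

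[11] N. I. M. Gould, C. Sainvitu, and Ph. L. Toint, *A filter-trust-region method for unconstrained optimization*, SIAM J. Optim. **16** (2005), 341–357.

[12] G. N. Grapiglia and E. W. Sachs, *On the worst-case evaluation complexity of non-monotone line search algorithms*, Comput. Optim. Appl. **68** (2017), 555–577.

[13] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. **23** (1986), 707–716.

[14] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw. **28** (2013), 478–484.

[15] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim. **14** (2004), 1043–1056.
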